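# When Is "Plus/Minus the Learning Rate" Exact? A Classification of SGD Rules with Gaussian Stationary Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Chee, Kim and Toulis (2023) proposed confidence intervals for stochastic gradient descent (SGD) whose width depends only on the learning rate $\gamma$. Their guarantee is asymptotic and conservative, and it needs a correct likelihood. We determine when such intervals can be exact: when does some one-observation update have stationary law exactly $N(\theta_\star,\gamma I)$, for every design? We give a complete answer for regression models that restrict a single functional of the response distribution, a class that includes binary regression. The functional must be a ratio of two expectations, or the logarithm of one. The identity, log and logit links qualify, and the probit link does not. In linear regression with a known error law, an exact rule exists if and only if the errors have exponential tails. The classification also yields a randomized least squares SGD that needs no likelihood. For bounded responses with arbitrary heteroskedastic noise, its whole output vector is within $4/N$ of an isotropic Gaussian in total variation, in dimension up to order $N/\log^2N$.

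## 1 Introduction

SGD fits large models cheaply, but attaching error bars to its output usually means estimating a large covariance matrix. Chee, Kim and Toulis (2023) observed that in a well-specified model the learning rate is itself an error bar. Run SGD with rates $\gamma_1/n$, where $\gamma_1$ is at least the inverse of the smallest eigenvalue of the Fisher information, and put $\gamma=\gamma_1/N$. Then

$$\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma} \tag{1}$$

has asymptotic coverage at least $1-\alpha$. The reason is the information identity: the gradient noise and the curvature are the same matrix, so they nearly cancel. The authors note that (1) overcovers, and they leave finite-sample guarantees open. We ask whether a different update can make the cancellation exact.

Let $\mathcal Q$ be a set of laws for a response $Y\in\mathcal Y$, and let $\eta:\mathcal Q\to\mathbb R$ be a nonconstant functional, called the index. Given $X=x\in\mathbb R^p$, the response has some law $Q_x\in\mathcal Q$ with

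$$\eta(Q_x)=x^\top\theta_\star. \tag{2}$$

A *rule* is any Markov kernel that produces a new iterate $\theta'$ from $(\theta,Y,x)$. SGD and implicit SGD are rules, as are their clipped, signed and noisy variants.

We call a rule *exact at rate $\gamma$* if, for all $x\neq0$, $\theta_\star\in\mathbb R^p$ and $Q\in\mathcal Q$ with $\eta(Q)=x^\top\theta_\star$,

$$(\theta,Y)\sim N(\theta_\star,\gamma I)\otimes Q
\quad\Longrightarrow\quad
\theta'\sim N(\theta_\star,\gamma I)\ \text{ and }\ P(\theta'\ne\theta)>0. \tag{3}$$

Under this stationary law, (1) has exact coverage at every level, in every dimension and for every covariate distribution. Conversely, by the Cramér–Wold theorem, no other law makes the one-sided versions of (1) exact for all unit contrasts and all levels.

### 1.1 Contributions

Our main result, Theorem 3.1, finds all models with an exact rule among those that place no local restriction on the response distribution. There are only two families. The theorem assumes no smoothness of the index, and no smoothness, reversibility or step size bound for the rule. Theorems 3.2 and 3.3 give necessary and sufficient conditions for reversible rules in arbitrary models, and for arbitrary rules in location models.

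The obstruction is quantitative. For every analytic binary link on the real line other than the logit, rules with SGD-sized steps miss the Gaussian by at least a power of the learning rate (Theorem 3.4).

Theorem 4.1 turns one of the two families into a one-pass method with $O(p)$ memory. It gives a finite-sample, distribution-free version of (1) in nearly linear dimension.

Section 2 gives an example and reviews earlier work. Section 3 states the classification, and Section 4 presents the method. Proofs are in the Appendix.

**Notation.** We write $Qa=\int a\,dQ$, and $d_{\rm TV}$ for total variation distance. When the variance $s$ is understood, $\varphi_z(u)=(2\pi s)^{-1/2}e^{-(u-z)^2/2s}$, also for complex $z$. A real Möbius map is a nonconstant ratio of two real affine functions.

## 2 Setup and Related Work

### 2.1 Estimating a mean: A motivating example

The recursion $u'=u+s(Y-u)$ estimates $\eta=\mathrm EY$. Its stationary law is that of a weighted sum of past observations, so it inherits their variance and skewness.

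Now replace the residual $r=Y-u$ by $\xi W$, where $W$ is standard exponential and $\xi$ is an independent sign with mean $r$. Ignore for now that this needs $|r|\le1$. If $u\sim N(\eta,s)$, the mass that moves right has density $(\varphi_\eta+s\varphi_\eta')/2$, and the mass that moves left has density $(\varphi_\eta-s\varphi_\eta')/2$. An exponential shift inverts the operator $1\pm s\,d/du$. Each half therefore lands with density $\varphi_\eta/2$, whatever the law of $Y$.

### 2.2 Background theoretical results

A *scalar rule* maps $(u,Y)$ to $u'\in\mathbb R$. It is exact at variance $s$ if, under every $Q\in\mathcal Q$, it preserves $N(\eta(Q),s)$ and moves with positive probability.

**Lemma 2.1.** *An exact rule at rate $\gamma$ yields an exact scalar rule at variance $s=\gamma\|x\|^2$ for every $x\ne0$. Conversely, exact scalar rules that depend measurably on $s$ yield an exact rule, through $u=x^\top\theta$ and $\theta'=\theta+(u'-u)x/\|x\|^2$.*

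Start an exact scalar rule from $U\sim N(\mu,s)$, where $\mu$ need not be the true index, and let $T=(U'-U)/s$. Testing invariance against $\varphi_\mu/\varphi_{\eta(Q)}$ gives

$$\mathrm E_Q\,e^{-(\eta(Q)-\mu)T}=1\qquad\text{for all }Q\in\mathcal Q. \tag{4}$$

In a regular parametric model, twice the score satisfies (4) to second order, by the information identity. An exact rule must satisfy it identically. Our main proof continues (4) to complex values of the index.

### 2.3 Related work

Gaussian limits for constant-rate SGD are classical (Pflug, 1986). Mandt et al. (2017) and Yaida (2019) studied the balance between noise and curvature, and Dieuleveut et al. (2020) expanded the stationary bias. Recent work bounds the Gaussian approximation error for the usual recursions (Keslin and Wu, 2026; Seo, 2026; Zhang and Xie, 2026). For least squares, Agrawalla et al. (2025) treat a linear functional in nearly linear dimension. Li and Wu (2026) obtain exact regions under Gaussian errors by storing $p\times p$ matrices. Theorem 4.1 instead controls the entire law, with a known covariance and no noise model. We know of no earlier classification over all update rules.

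Several ingredients come from elsewhere. The step in Section 2.1 is the subsampled zig-zag process of Bierkens et al. (2019), observed at its proposed event times. Our reversible rule is a Metropolis step. Sanborn and Griffiths (2007) and Fotakis et al. (2022) used observed choices to drive such chains. Equations (4) and (5) have the form of the heat exchange identities of Jarzynski and Wójcik (2004). Mossel and Peres (2005) and Nacu and Peres (2005) matched classes of exact simulators with classes of functions, in the same spirit as Theorem 3.1.

## 3 Models With an Exact Rule

Call $\mathcal Q$ *saturated* if it is convex and, for each $Q\in\mathcal Q$ and $y\in\mathcal Y$, it contains $(1-\epsilon)Q+\epsilon\delta_y$ for all small $\epsilon>0$. Binary regression is saturated whenever the success probability ranges over an open interval. So are the distribution-free models for a conditional mean, a link of the mean, or a quantile.

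**Theorem 3.1.** *For a saturated model, the following are equivalent.*

1. *An exact rule exists for some $p$ and some $\gamma>0$.*
2. *An exact rule exists for every $p$ and every $\gamma>0$.*
3. *There are measurable functions $a,b$ on $\mathcal Y$, with $Qb>0$ throughout $\mathcal Q$, for which one of the following holds on $\mathcal Q$:*

$$\eta(Q)=\frac{Qa}{Qb},\qquad 0\le b\le1,\quad |a|\le Cb\ \text{ for some }C<\infty; \tag{R}$$

$$e^{t\eta(Q)}=\frac{Qa}{Qb},\qquad a,b\ge0,\quad a+b\le1,\quad\text{for some }t>0. \tag{L}$$

The next result needs no regression structure. Let an observation have law $P\in\mathcal P$ and parameter $\theta(P)\in\mathbb R^p$, and define exactness as in (3). An exact rule is *reversible* if $(\theta,\theta')$ is exchangeable there.

**Theorem 3.2.** *For any model and any $\gamma>0$, a reversible exact rule exists if and only if some randomized statistic $T\in\mathbb R^p$ of the observation satisfies, for every $P\in\mathcal P$, $P(T\neq0)>0$ and*

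$$\mathrm E_P\,h(-T)=\mathrm E_P\big[h(T)e^{-T^\top\theta(P)}\big]\qquad\text{for all measurable }h\ge0. \tag{5}$$

Condition (5) says that, given the pair $\{T,-T\}$, the choice between them follows a logistic regression with coefficient $\theta(P)$. This can happen far outside exponential families.

**Theorem 3.3.** *Let $Y=\eta+\varepsilon$, where $\eta$ ranges over $\mathbb R$ and $\varepsilon$ has a fixed, known law. An exact rule exists if and only if $\mathrm Ee^{c|\varepsilon|}<\infty$ for some $c>0$. In that case one exists for every $p$ and $\gamma$.*

| Regression model | Exact rule? | Reason |
|---|---|---|
| Mean of a bounded response, arbitrary noise | Yes | (R) with $a=y$, $b=1$ |
| Response in $[0,1]$, log link | Yes | (L) with $a=y/2$, $b=1/2$ |
| Response in $[0,1]$, logit link | Yes | (L) with $a=y$, $b=1-y$ |
| Probit, complementary log-log or cauchit link | No | Neither $\eta$ nor $e^{t\eta}$ is Möbius in the mean |
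| Logit with a known label flip rate in $(0,\frac12)$ | No | $a$ and $b$ would change sign |
| Mean of an unbounded response, arbitrary noise | No | (R) is bounded and (L) is not affine |
| Quantile, arbitrary noise | No | $\eta$ jumps along mixtures |
| Known Laplace, logistic or Gumbel errors | Yes | Theorem 3.3 |
| Known Student $t$ errors | No | Theorem 3.3 |

Table 1: Consequences of Theorems 3.1 and 3.3.

### 3.1 Quantifying the obstruction

An error that is exponentially small in $1/s$ would be as useful as exactness. We now rule this out for the usual alternatives to the logit link.

Let $P(Y=1)=q(\eta)$. Call a scalar rule *$M$-regular at $\mu$* if

$$\mathrm Ee^{|T|/M}\le2,\qquad \mathrm ET^2\ge1/M$$

when $U\sim N(\mu,s)$ and the true index is $\mu$. This says that the steps are of the order of the learning rate.

**Theorem 3.4.** *Let $q:\mathbb R\to(0,1)$ be real analytic and strictly increasing, and not of the form $1/(1+e^{-t\eta-c})$. There is a point $\mu$ such that for every $M$ there is an integer $k$ with the following property. For every $s\le1/k$ and every rule that is $M$-regular at $\mu$, there is an index $\eta$ with $|\eta-\mu|\le\sqrt s$ under which every stationary law $\pi$ satisfies*

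$$d_{\rm TV}\big(\pi,N(\eta,s)\big)\ge s^k.$$

Remark 1 (A dimension barrier). Let $X=\sqrt p\,e_J$ with $J$ uniform, so that $s=\gamma p$, and apply such a rule to the sampled coordinate. Give every coordinate the index from Theorem 3.4. By Hoeffding's inequality, the product stationary law is at distance at least $1-2e^{-ps^{2k}/2}$ from the Gaussian. For $1/N\le\gamma\le1/(kp)$, this tends to one once $p\gg N^{1-1/(2k+1)}$. Section 4 shows that mean regression has no such barrier.

Exactness is also incompatible with a decreasing schedule.

**Proposition 3.5.** *If $\mathcal Q$ is convex and $0<\gamma'<\gamma$, no rule maps $N(\theta_\star,\gamma I)$ to $N(\theta_\star,\gamma'I)$ throughout model (2).*

## 4 Concrete Method and Implementation

Consider linear regression with the response scaled so that $|Y|\le1/4$. For $|r|\le3/4$ and $0<v<1$, define

$$D(r,v)=\begin{cases}\log\dfrac{1+r}{2v},&2v\le1+r,\\[2mm] \log\dfrac{2-2v}{1-r},&2v>1+r.\end{cases}$$

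For other $r$, put $D(r,v)=D(\bar r,v)+r-\bar r$, where $\bar r$ is $r$ clipped to $[-3/4,3/4]$. If $V$ is uniform and $|r|\le 3/4$, then $D(r,V)$ is the signed exponential of Section 2.1. Its mean is $r$ for every $r$, so the method below is least squares SGD with an unbiased randomization of the residual.

**Algorithm 1** Distribution-free inference with one-pass SGD.

1. Set $\theta_0=0$.
2. For $n=1,\dots,N$, draw $V_n$ uniformly from $(0,1)$ and set
$$\theta_n=\theta_{n-1}+\gamma X_n\,D(Y_n-X_n^\top\theta_{n-1},V_n).$$
3. Draw $\widehat\theta\sim N(\theta_N,(\gamma/N)I)$ and put $\bar\gamma=(1+1/N)\gamma$.
4. Report $\widehat\theta_j\pm z_{\alpha/2}\sqrt{\bar\gamma}$ for each $j$.

**Theorem 4.1.** *Let the pairs $(Y_n,X_n)$ be independent, with $\mathrm EX_nX_n^\top\succeq\lambda I\succ0$. Suppose that almost surely*

$$|Y_n|\le\tfrac14,\quad |X_n^\top\theta_\star|\le\tfrac14,\quad \|X_n\|\le R,\quad |\mathrm E[Y_n\mid X_n]-X_n^\top\theta_\star|\le\delta.$$

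*If $\gamma R^2\le7/16$, then*

$$d_{\rm TV}\big(\mathrm{law}(\widehat\theta),N(\theta_\star,\bar\gamma I)\big)\le 2Ne^{-1/(32\gamma R^2)}+N\delta+\sqrt{N\big(p+\|\theta_\star\|^2/\gamma\big)}\;e^{-\gamma\lambda N/2}.$$

*In particular, let $N\ge2$, $\delta=0$ and $\gamma=4\log N/(\lambda N)$. The distance is at most $4/N$ whenever $R^2/\lambda\le N/(256\log^2N)$.*

Remark 2 (Scope). For a well-conditioned design with $R^2=O(p)$, the last condition allows $p$ of order $N/\log^2N$. Any procedure for the Gaussian sequence model can then be applied to $\widehat\theta$, and its error probabilities change by at most $4/N$. This includes simultaneous intervals and inference after selection.

Remark 3 (Width). The intervals scale with the range of the response, and they carry a factor $\sqrt{\log N}$ that (1) does not. As with (1), a lower bound $\lambda$ is needed.

Remark 4 (Unbounded noise). Suppose the regression function is bounded and the noise is uniformly sub-exponential given $X$. Clipping $Y$ at a large multiple of $\log N$ and rescaling gives $\delta\le N^{-2}$. The theorem then applies, with a further factor $\log N$ in width.

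## 5 Concluding Remarks

In saturated models, the learning rate can be an exact error bar only for ratios of expectations and their logarithms. In those cases no likelihood is needed.

Our impossibility results concern rules that keep only the iterate and use one observation per step. Nonreversible rules in general parametric models remain unclassified. We prove a finite-sample convergence bound only for mean regression, and we have not run numerical experiments.

# Appendix

## A Constructions of exact rules

### A.1 Proof of Lemma 2.1

Under $N(\theta_\star,\gamma I)$, the variable $x^\top\theta\sim N(x^\top\theta_\star,s)$ is independent of the component of $\theta$ orthogonal to $x$. This proves the converse statement.

For the first statement, fix $x$ and take $\theta_\star=\eta(Q)x/\|x\|^2$. The orthogonal component then has a known law. Simulate it, apply the given rule, and return $u'=x^\top\theta'$. This scalar rule preserves $N(\eta(Q),s)$.

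It remains to show that it moves. Let $v\perp x$, and let $f$ be the density of $N(\theta_\star+v,\gamma I)$ relative to $N(\theta_\star,\gamma I)$. Under $Q$ the rule preserves both laws, so

$$\mathrm Ef(\theta)f(\theta')=\mathrm Ef(\theta')^2=\mathrm Ef(\theta)^2<\infty.$$

Hence $f(\theta')=f(\theta)$ almost surely, that is, $v^\top\theta'=v^\top\theta$. Every step is therefore parallel to $x$, and $P(u'\neq u)>0$. □

### A.2 Proof of Theorem 3.2

Fix $P$ and write $\theta_\star=\theta(P)$. Given a reversible exact rule, run it from $V\sim N(0,\gamma I)$ and put $T=(V'-V)/\gamma$. This statistic is nonzero with positive probability. The law of $(V,V')$ is proportional to $e^{-v^\top\theta_\star/\gamma}S(dv,dv')$, where the stationary pair law $S$ is symmetric. Exchanging $v$ and $v'$ gives (5).

Conversely, let $T$ have law $\nu$ satisfying (5), and put $g(v)=e^{-\|v\|^2/2\gamma}$. From $v$, propose $v+\gamma T$ and accept with probability $\min\{1,g(v+\gamma T)/g(v)\}$. This rule does not depend on $P$. Under $N(\theta_\star,\gamma I)$, accepted moves have measure proportional to

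$$e^{v^\top\theta_\star/\gamma}\min\{g(v),g(v+\gamma w)\}\,dv\,\nu(dw).$$

By (5), this measure is invariant under $(v,w)\mapsto(v+\gamma w,-w)$. So the rule is reversible and exact. □

### A.3 Sufficiency in Theorem 3.1

Under (L), let $T$ equal $t$, $-t$ or $0$ with conditional probabilities $a(Y)$, $b(Y)$ and $1-a(Y)-b(Y)$. Then (5) holds. The construction above and Lemma 2.1 give an exact rule for every $p$ and $\gamma$.

For (R) we use the following identity, in which $W$ is standard exponential.

**Lemma A.1.** *Let $f$ be an absolutely continuous density with $f'=mf$ integrable. The possibly signed kernel*

$$w\mapsto\tfrac{1+m(w)}2\,\mathrm{law}(w+W)+\tfrac{1-m(w)}2\,\mathrm{law}(w-W)$$

*preserves $f$.*

*Proof.* Write $\widehat f(k)=\int e^{ikw}f(w)\,dw$. The transform of $(f\pm f')/2$ is $(1\mp ik)\widehat f(k)/2$, and that of $\pm W$ is $1/(1\mp ik)$. □

First suppose $|Y|\le C$ and $\eta=\mathrm EY$. Define

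$$\beta(u)=C+\sqrt s+|u|,\qquad \Lambda(u)=\frac1s\int_0^u\beta,\qquad m(u,y)=\frac{y-u-s\beta'(u)/\beta(u)}{\beta(u)},$$

with $\beta'(0)=0$. Then $|m|<1$. Draw a sign $\xi$ with mean $m(u,Y)$, and define $u'$ by $\Lambda(u')=\Lambda(u)+\xi W$.

If $U\sim N(\eta,s)$, the density of $\Lambda(U)$ at $w=\Lambda(u)$ is $f(w)=s\varphi_\eta(u)/\beta(u)$. Almost everywhere,

$$f'(w)/f(w)=m(u,\eta)=\mathrm Em(u,Y).$$

By Lemma A.1 the rule is exact.

In the general case (R), apply this rule to the response $a(Y)/b(Y)$ with probability $b(Y)$, and otherwise stay put. Given that the rule is applied, this response has mean $Qa/Qb$ and is independent of $U$. Thus statement 3 implies statement 2, which trivially implies statement 1. Saturation was not used. □

## B Necessity in Theorem 3.1

We use Picard's two theorems. A nonconstant meromorphic function on $\mathbb C$ omits at most two values. A function that is meromorphic in a punctured neighborhood of a point, and does not extend meromorphically to it, takes all but at most two values infinitely often.

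**Lemma B.1.** *Let $q$ be nonconstant and meromorphic on $\mathbb C$, and real on $\mathbb R$ away from its poles. Suppose that it takes each value in $(0,1)$ at no more than one real point. Suppose also that for every real $\mu$ there are random variables $T_0,T_1$, not both almost surely zero, such that $\phi_j(\omega)=\mathrm Ee^{-i\omega T_j}$ satisfy*

$$\big(1-q(\mu+i\omega)\big)\phi_0(\omega)+q(\mu+i\omega)\phi_1(\omega)=1 \tag{6}$$

*for all real $\omega$ away from poles. Then $q(z)=\rho(\zeta(z))$, where $\rho$ is a real Möbius map and either $\zeta(z)=z$ or $\zeta(z)=e^{tz}$ with $t>0$. In the second case, $\rho$ takes no value in $(0,1)$ on the negative real axis.*

*Proof.* Let $\Omega$ be the group of real $\omega$ with $q(\cdot+i\omega)=q$. It is closed and proper, so it equals $\{0\}$ or $(2\pi/t)\mathbb Z$ for some $t>0$. We claim that

$$q(\mu+i\omega)\in(0,1)\quad\Longrightarrow\quad\omega\in\Omega. \tag{7}$$

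Indeed, (6) then writes $1$ as a strict convex combination of two points of the closed unit disc. So $\phi_0(\omega)=\phi_1(\omega)=1$, and both functions have period $\omega$.

They are not identical, since otherwise (6) would make both equal to $1$. On the nonempty open set where they differ,

$$q(\mu+i\,\cdot)=\frac{1-\phi_0}{\phi_1-\phi_0}.$$

The identity theorem now gives (7).

According to the form of $\Omega$, write $q=\rho\circ\zeta$ with $\zeta=z$ or $\zeta=e^{tz}$. Here $\rho$ is meromorphic on $\mathbb C$ or on $\mathbb C\setminus\{0\}$. By (7) and the hypothesis on real points, $\rho$ takes each value in $(0,1)$ at no more than one point. By Picard's great theorem it extends to the sphere, so it is rational.

A rational map of degree $d$ takes all but finitely many values at $d$ distinct points. Hence $d=1$. The map is real because $q$ is real on $\mathbb R$. Finally, negative values of $e^{tz}$ correspond to $\omega=\pi/t\notin\Omega$, so (7) gives the last assertion. □

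Now assume statement 1. Lemma 2.1 supplies an exact scalar rule $K_y(u,du')$ at some variance $s$.

**Step 1: An entire estimating function.** For rational $v$, put

$$h_v(u,y)=K_y(u,(v,\infty))-\mathbf 1\{u>v\},\qquad
\psi_v(z,y)=\int e^{z(u-v)/s}\varphi_0(u)h_v(u,y)\,du.$$

Invariance of the probability of $(v,\infty)$ says that

$$Q\psi_v(\eta(Q),\cdot)=0. \tag{8}$$

Choose weights $c_v>0$ with $\sum_vc_ve^{v^2}<\infty$, and let $\psi=\sum_vc_v\psi_v$. Since $|\psi_v(z,y)|\le e^{|zv|/s+|z|^2/2s}$, the function $\psi$ is entire in $z$ and locally bounded uniformly in $y$.

We have $h_v\ge0$ for $u\le v$ and $h_v\le0$ for $u>v$. So $\psi(\cdot,y)$ is nonincreasing on $\mathbb R$.

For $Q\in\mathcal Q$ the rule moves, so it crosses some rational $v$ with positive probability. By (8), it crosses that $v$ in both directions. It follows that $z\mapsto Q\psi(z,\cdot)$ decreases strictly from $+\infty$ to $-\infty$ on $\mathbb R$. Its only real zero is $\eta(Q)$.

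**Step 2: Mixtures of two laws.** Take $Q_0,Q_1\in\mathcal Q$ with indices $\eta_0<\eta_1$. Define

$$A_j(z)=Q_j\psi(z,\cdot),\qquad q=\frac{A_0}{A_0-A_1}.$$

Then $q$ is meromorphic, with $q(\eta_0)=0$ and $q(\eta_1)=1$. If $z$ is real and $q(z)=r\in(0,1)$, then $(1-r)A_0(z)+rA_1(z)=0$. So $z$ is the index of $(1-r)Q_0+rQ_1$, and it is determined by $r$.

For $\eta_0<z<\eta_1$ we have $A_0(z)<0<A_1(z)$, and hence $q(z)\in(0,1)$. Write $K_j=\int K_y\,Q_j(dy)$. For these $z$ and every bounded measurable $g$, exactness gives

$$(1-q(z))\int\varphi_zK_0g+q(z)\int\varphi_zK_1g=\int\varphi_zg.$$

All three integrals are entire in $z$, so the identity holds on $\mathbb C$ away from poles.

Set $z=\mu+i\omega$ and $g(u)=e^{-i\omega u/s}$, and use

$$\varphi_z(u)=\varphi_\mu(u)e^{i\omega(u-\mu)/s+\omega^2/2s}.$$

This gives (6), where $T_j$ is the scaled step of $K_j$ started from $N(\mu,s)$. Neither step is almost surely zero, because all these Gaussian laws are equivalent. Lemma B.1 therefore applies, and $q=\rho\circ\zeta$. In particular, $q'$ has no zeros.

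**Step 3: Passing to the whole model.** Fix $Q_0,Q_1$ and the corresponding $\zeta$. For $y\in\mathcal Y$ and all small $\epsilon>0$, the laws $(Q_j+\epsilon\delta_y)/(1+\epsilon)$ lie in $\mathcal Q$. Their indices remain in the same strict order, as the signs of their estimating functions at a point of $(\eta_0,\eta_1)$ show.

Step 2 applies to this pair, and its meromorphic function is

$$q_\epsilon=q+\epsilon H_y,\qquad H_y=\frac{\psi(\cdot,y)}{A_0-A_1}.$$

So $q_\epsilon'$ has no zeros for any small $\epsilon>0$. Outside the countable set of poles of $q$ and $H_y$, the meromorphic function $H_y'/q'$ therefore never equals $-1/\epsilon$. It omits uncountably many values, so it is constant by Picard's little theorem.

Thus $H_y$ is an affine function of $q$, and $\psi(\cdot,y)$ is a linear combination of $A_0$ and $A_1$. Evaluating at $\eta_0$ and $\eta_1$ shows that the coefficients are real, bounded and measurable in $y$.

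Since $A_1/A_0=1-1/q$ is a real Möbius function of $\zeta$, we can write $A_j=G\cdot(a_j-\zeta b_j)$ with real constants satisfying $a_0b_1\ne a_1b_0$. Solving these two equations expresses $G$ as a real linear combination of $A_0$ and $A_1$, so $G$ is entire. It has no real zero, because $A_0$ and $A_1$ have no common real zero. Changing signs if needed, we take $G>0$ on $\mathbb R$. We obtain bounded measurable functions $a,b$ with

$$\psi(z,y)=G(z)\{a(y)-\zeta(z)b(y)\}. \tag{9}$$

For each $Q\in\mathcal Q$, the function $Q\psi$ changes sign from positive to negative at $\eta(Q)$. Hence $Qb>0$ and $\zeta(\eta(Q))=Qa/Qb$. Also $b_0=Q_0b>0$.

**Step 4: The constraints on $a$ and $b$.** Suppose first that $\zeta=e^{tz}$. As $z\to+\infty$ we have $A_0\to-\infty$, so $G\zeta\to\infty$. Meanwhile $\psi(z,y)\le\psi(0,y)$. Dividing (9) by $G\zeta$ gives $b(y)\ge0$.

As $z\to-\infty$ we have $G\to\infty$ and $\psi(z,y)\ge\psi(0,y)$. Dividing by $G$ gives $a(y)\ge0$. A common rescaling of $a$ and $b$ yields (L).

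Suppose next that $\zeta=z$. Take $\mu=0$, let $T_y$ be the scaled step of $K_y$, and put $\phi_y(\omega)=\mathrm Ee^{-i\omega T_y}$. Equation (6) for the original and perturbed pairs gives

$$\phi_0-1=q(i\omega)(\phi_0-\phi_1),\qquad \phi_y-1=H_y(i\omega)(\phi_0-\phi_1).$$

By (9) and continuity, for every $\omega\neq0$,

$$1-\phi_y(\omega)=\big(1-\phi_0(\omega)\big)\frac{a(y)-i\omega b(y)}{a_0-i\omega b_0}. \tag{10}$$

The average of a characteristic function over $[0,L]$ tends to the mass at zero as $L\to\infty$. The fraction in (10) tends to $b(y)/b_0$ as $\omega\to\infty$. Therefore

$$P(T_y\ne0)=P(T_0\ne0)\,b(y)/b_0.$$

This shows that $b(y)\ge0$ and $|1-\phi_y|\le2b(y)/b_0$. Evaluate (10) at one fixed $\omega$ with $\phi_0(\omega)\ne1$. It gives $|a(y)|\le Cb(y)$, with $C$ independent of $y$. Rescaling yields (R). □

## C Other results for Section 3

### C.1 Proof of Theorem 3.3

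Suppose $\mathrm Ee^{t|\varepsilon|}<\infty$ with $t>0$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. Define

$$a(y)=\mathrm Ee^{t(y-\varepsilon'-|y+\varepsilon'|)/2},\qquad
b(y)=\mathrm Ee^{t(\varepsilon'-y-|y+\varepsilon'|)/2}.$$

Both functions are positive and at most $\mathrm Ee^{t|\varepsilon|}$. Exchanging $\varepsilon$ and $\varepsilon'$ shows that $\mathrm Ea(\eta+\varepsilon)=e^{t\eta}\,\mathrm Eb(\eta+\varepsilon)$. After rescaling, (L) holds and Appendix A.3 applies.

Conversely, take an exact scalar rule. For rational $v$ and rational $d>0$, put

$$B(y)=\int_{u>v+ds}\varphi_0(u)K_y(u,(-\infty,v])\,du.$$

For each $\eta$, the rule crosses some rational level downward with positive probability. By countability, one pair $(v,d)$ has $\mathrm EB(\eta+\varepsilon)>0$ on a set of $\eta$ of positive Lebesgue measure. Hence $\int B(y)\,dy>0$.

Equation (8) did not use saturation. For $\eta\ge0$, its positive part is at most $1$, and its negative part is at least $e^{d\eta}\,\mathrm EB(\eta+\varepsilon)$. So $\mathrm EB(\eta+\varepsilon)\le e^{-d\eta}$. Integrating over $\eta\ge r\ge0$ gives

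$$\int B(y)P(\varepsilon\le y-r)\,dy\le e^{-dr}/d.$$

Choose $y_0$ with $\int_{y_0}^\infty B>0$. Then $P(\varepsilon\le y_0-r)\le Ce^{-dr}$. Reflection gives an exponential bound for the right tail. □

### C.2 Proof of Theorem 3.4

Suppose the conclusion fails, and fix any $\mu$. There is then an $M$ with the following property. For each $k$, some $M$-regular rule at a variance $s=s_k\le1/k$ has a stationary law within $s^k$ of $N(\eta,s)$ whenever $|\eta-\mu|\le\sqrt s$. One step from $N(\eta,s)$ therefore changes the law by at most $2s^k$.

Let $T_{j,k}$ be the scaled step from $N(\mu,s)$ when $Y=j$. Regularity bounds $\mathrm Ee^{|T_{j,k}|/M}$ uniformly in $k$. Hence the functions

$$J_k(\tau)=\big(1-q(\mu+\tau)\big)\mathrm Ee^{-\tau T_{0,k}}+q(\mu+\tau)\,\mathrm Ee^{-\tau T_{1,k}}$$

are holomorphic and uniformly bounded on a fixed disc about $0$.

For real $|\tau|\le\sqrt s$, let $g=\varphi_\mu/\varphi_{\mu+\tau}$, and run one step from $U\sim N(\mu+\tau,s)$ under the index $\mu+\tau$. Then $\mathrm Eg(U)=1$ and $\mathrm Eg(U')=J_k(\tau)$.

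Both second moments are uniformly bounded for large $k$. Indeed, $\mathrm Eg(U)^2=e^{\tau^2/s}$. Also $\mathrm Eg(U')^2$ equals the expectation of $g(U)e^{-2\tau T}$ with $U\sim N(\mu,s)$, which Cauchy–Schwarz bounds once $4\sqrt s\le1/M$. A second application of Cauchy–Schwarz gives

$$|J_k(\tau)-1|\le Cs^{k/2}\qquad(-\sqrt s\le\tau\le\sqrt s).$$

Fix $d$. For large $k$, the degree-$d$ Taylor polynomial of $J_k-1$ is $O(s^{(d+1)/2})$ on this interval. Rescaling to $[-1,1]$ shows that its coefficients are $O(\sqrt s)$. Thus every Taylor coefficient of $J_k-1$ tends to zero.

Pass to a subsequence along which $T_{j,k}$ converges in law to some $T_j$. By uniform integrability and $\mathrm ET^2\ge1/M$, the limits are not both zero. The transforms $L_j(\tau)=\mathrm Ee^{-\tau T_j}$ are holomorphic for $|\mathrm{Re}\,\tau|<1/M$, and near $0$ they satisfy

$$\big(1-q(\mu+\tau)\big)L_0(\tau)+q(\mu+\tau)L_1(\tau)=1.$$

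They cannot be identical, so $(1-L_0)/(L_1-L_0)$ continues $q(\mu+\cdot)$ meromorphically to that strip.

This holds for every $\mu$. The continuations agree on overlaps, since they agree with $q$ on the real line. So $q$ is meromorphic on $\mathbb C$ and satisfies (6).

Apply Lemma B.1. A Möbius function of $z$ cannot map $\mathbb R$ into $(0,1)$, so $q=\rho(e^{tz})$. The map $\rho$ is a bijection of the projective real line. It sends the positive axis into $(0,1)$ and the negative axis outside $(0,1)$. Since $q$ is increasing, this forces $\rho(0)=0$ and $\rho(\infty)=1$. Then $q$ is logistic, a contradiction. □

### C.3 Proof of Proposition 3.5

Simulating the orthogonal component as in Lemma 2.1 reduces the claim to scalar variances $s'<s$. Take $Q_0,Q_1$ with different indices, and let $\eta_r$ be the index of $(1-r)Q_0+rQ_1$. Define the complex measures

$$\Delta_j(z)=N(z,s)K_j-N(z,s').$$

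We have $(1-r)\Delta_0(\eta_r)+r\Delta_1(\eta_r)=0$.

A kernel cannot increase Kullback–Leibler divergence, so $\eta_j$ is the only real zero of $\Delta_j$. If two values of $r$ had the same index, both $\Delta_j$ would vanish there, which is impossible. Thus the $\eta_r$ are distinct.

Choose a bounded $g$ with $\Delta_0g\not\equiv0$. The entire function $\Delta_0g-\Delta_1g$ is not identically zero, since otherwise $\Delta_0g$ would vanish at every $\eta_r$. The meromorphic function $q=\Delta_0g/(\Delta_0g-\Delta_1g)$ satisfies $q(\eta_r)=r$ for all but countably many $r$. By the identity theorem, away from poles,

$$N(z,s')=(1-q(z))N(z,s)K_0+q(z)N(z,s)K_1.$$

The total variation norm of $N(\mu+i\omega,s)$ is $e^{\omega^2/2s}$. Hence $1+2|q(\mu+i\omega)|\ge e^{c\omega^2}$ for some $c>0$. On an upper half-plane, $1/q$ is therefore holomorphic, not identically zero, and bounded by $Ce^{-c\omega^2}$.

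By Hadamard's three-lines theorem, $\log\sup_\mu|1/q(\mu+i\omega)|$ is a finite convex function of $\omega$. Such a function cannot decrease quadratically. □

## D Results for Section 4

*Proof of Theorem 4.1.*

**One step from the Gaussian.** Condition on $X_n=x\neq0$, and put $s=\gamma\|x\|^2$ and $\eta=x^\top\theta_\star$. Only $u=x^\top\theta\sim N(\eta,s)$ changes. With $r=Y_n-u$, compare the update with the signed kernel

$$\tfrac{1+r}2\,\mathrm{law}(u+sW)+\tfrac{1-r}2\,\mathrm{law}(u-sW).$$

If $Y_n$ has mean $\eta$, this kernel preserves $N(\eta,s)$, by Lemma A.1 with $w=u/s$. An error of at most $\delta$ in the mean changes its output by at most $\delta$ in total variation norm.

The two kernels coincide when $|u-\eta|\le1/4$, because then $|r|\le3/4$. Otherwise their difference has norm at most $1+\max(1,|r|)\le2+|u-\eta|$. So one step moves the Gaussian law by a distance of at most

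$$\delta+\tfrac12\,\mathrm E\big[(2+|u-\eta|)\mathbf 1\{|u-\eta|>\tfrac14\}\big]\le\delta+2e^{-1/(32\gamma R^2)}.$$

Let $\widetilde\theta_n$ follow the same recursion, with the same data and uniforms, from an independent $\widetilde\theta_0\sim N(\theta_\star,\gamma I)$. Markov kernels contract total variation, so

$$d_{\rm TV}\big(\mathrm{law}(\widetilde\theta_N),N(\theta_\star,\gamma I)\big)\le N\delta+2Ne^{-1/(32\gamma R^2)}. \tag{11}$$

**Forgetting the start.** The function $D(\cdot,v)$ is Lipschitz. For $|r|<3/4$, the derivative $\partial_rD(r,V)$ equals $1/(1\pm r)$ with probability $(1\pm r)/2$. For $|r|>3/4$ it equals $1$. In both cases it has mean $1$ and second moment at most $16/7$. By Fubini's theorem and Jensen's inequality, the same holds for every difference quotient of $D(\cdot,V)$.

Thus $e_n=\theta_n-\widetilde\theta_n$ satisfies $e_n=(I-\gamma c_nX_nX_n^\top)e_{n-1}$. Given the past and the current observation, $c_n$ has mean $1$ and second moment at most $16/7$. Since $\gamma R^2\le7/16$,

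$$\mathrm E\|e_n\|^2\le\mathrm E\|e_{n-1}\|^2-\gamma\,\mathrm E(X_n^\top e_{n-1})^2\le(1-\gamma\lambda)\,\mathrm E\|e_{n-1}\|^2.$$

Therefore $\mathrm E\|e_N\|^2\le(\|\theta_\star\|^2+p\gamma)e^{-\gamma\lambda N}$.

**The final noise.** Two Gaussians with covariance $(\gamma/N)I$ and means differing by $e$ are within distance $\|e\|\sqrt{N/\gamma}$. Add the final noise to both chains and combine this bound with (11). This proves the first claim.

For the second claim, the assumptions give $\gamma R^2\le1/(64\log N)$, so the first term is at most $2/N$. They also give $p\le R^2/\lambda\le N$ and $\|\theta_\star\|^2/\gamma\le1/(16\lambda\gamma)\le N$. The last term is then at most $\sqrt2/N$, and the sum is below $4/N$. □
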